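# A Second-Order Test for Attraction of the Levenberg–Marquardt Method to Critical Solutions, with Applications to Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Levenberg–Marquardt method near solutions of a $C^3$ equation $\Phi(u)=0$ that violate the Lipschitzian error bound. The numbers of equations and unknowns are arbitrary. The regularization parameter is $\mu\|\Phi(u)\|$, with $\mu$ at least the Lipschitz constant of the Jacobian. The test for attraction uses the norm of the singular part of the second derivative, restricted to the unit sphere in the null space of the Jacobian. A nondegenerate local minimizer with positive value gives a cone of starting points that are attracted linearly. Conversely, suppose that a square-root Łojasiewicz inequality holds and that, at all nearby solutions, the stationary points with positive value satisfy a strict saddle condition. Then, for all but countably many $\mu$, the method converges *quadratically from almost every nearby starting point*, to a noncritical solution. For underdetermined systems, one of these two cases occurs for almost every second derivative. We also obtain quadratic convergence from almost every nearby starting point for the smooth reformulation of complementarity systems, under a linear independence condition and without strict complementarity. This last result concerns the constrained method in which active constraints are kept active.

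**Keywords** Constrained equation · Complementarity problem · Nonisolated solution · Critical solution · 2-Regularity · Levenberg–Marquardt method · Quadratic convergence

**Mathematics Subject Classification** 47J05 · 90C33 · 65K15

## 1 Introduction

This paper is concerned with the local behavior of the Levenberg–Marquardt (LM) method for a smooth, possibly constrained system of equations. Near a solution satisfying a Lipschitzian error bound, the method converges quadratically. Our subject is the remaining solutions, which are called critical.

Fischer, Izmailov and Solodov [1], building on [2, 3], showed that a critical solution of a square system attracts a whole cone of starting points if it is 2-regular in an interior feasible null direction. Convergence from this cone is only linear. They also pointed out that the neighborhoods of fast convergence of nearby noncritical solutions shrink as the critical one is approached. This leaves open what happens in between. Which critical solutions capture a set of starting points of positive measure, and when is the failure of the error bound harmless?

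We address this question for the regularization parameter $\mu\|\Phi(u)\|$, with $\mu$ at least the Lipschitz constant of $\Phi'$. Let $Q$ be the quadratic mapping that $\Phi''$ induces from the null space of the Jacobian to the complement of its range. We examine $\|Q\|$ on the unit sphere.

- A nondegenerate local minimizer with positive value produces a cone of attraction (Theorem 3.1). The system need not be square or 2-regular.
- Under a Łojasiewicz inequality, and for all but countably many $\mu$, almost every nearby starting point gives one of two outcomes. The iterates converge quadratically to a noncritical solution, or they converge linearly along a direction satisfying a second-order necessary condition for such a minimum (Theorem 3.2). The critical solutions may form a continuum.
- For underdetermined systems and almost every $Q$, these results yield a necessary and sufficient condition for attraction (Corollary 3.1).

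Thus quadratic convergence can hold almost everywhere in a full neighborhood of a critical solution. We verify this for the first example of [1] and for matrix factorization. For a variant of the constrained method, we also verify it for complementarity systems satisfying a linear independence condition. These include the optimality systems of generic generalized Nash equilibrium problems with shared constraints.

Section 2 reviews earlier work and introduces the assumptions. Section 3 contains the main results and examples. Section 4 treats polyhedral constraints and complementarity systems, and Sect. 5 lists what remains open.

## 2 Preliminaries

Given $\Phi:\mathbb R^p\to\mathbb R^m$ and a closed convex set $P\subset\mathbb R^p$, consider the problem
$$\Phi(u)=0,\quad u\in P,\tag{1}$$
with solution set $S$. Throughout, $\bar u\in S$, the mapping $\Phi$ is $C^3$ on an open ball around $\bar u$, its derivative is Lipschitz-continuous there with constant $L>0$, and
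$$\mu\ge L.$$
All points considered lie in this ball. Norms are Euclidean, and $\pi_V$ is the orthogonal projector onto a subspace $V$. Quadratic convergence means Q-quadratic convergence or finite termination at a solution.

### 2.1 The Levenberg–Marquardt Method

For $u=u^k\in P\setminus S$, the method sets $u^{k+1}:=u^k+v^k$, where $v^k$ is the unique solution of
$$\min\ m_u(v):=\|\Phi(u)+\Phi'(u)v\|^2+\mu\|\Phi(u)\|\,\|v\|^2\quad\text{s.t. } u+v\in P.\tag{2}$$
Quadratic convergence of LM methods is known under the error bound
$$\operatorname{dist}(u,S)=O(\|\Phi(u)\|)\quad\text{as } u\in P \text{ tends to the solution in question};\tag{3}$$
see [6–9]. For $\mu\ge L$, the iteration is a majorization–minimization scheme [9]. We call a solution *critical* if (3) fails there; for $P=\mathbb R^p$ this agrees with [4]. Superlinear rates under Hölderian error bounds, as in [10], need an exponent above $1/2$, which the critical solutions studied below do not admit. The attraction results in [1–3, 5] give sufficient conditions for square systems. Those in [1] use the parameter $\|\Phi(u)\|^\tau$ with $\tau\ge2$.

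Several of our tools come from the analysis of gradient methods. Avoidance of strict saddles by stable manifolds and countable coverings is from [11, 12]. Discarding exceptional parameter values, so that preimages of null sets are null, appears in [13]. Polar coordinates at a singularity are used in [2] for Newton's method, in [14] for gradient flows, and in [15] for avoidance of degenerate saddles. These results do not apply directly here: critical solutions are global minimizers of $\|\Phi\|$, and the LM mapping is in general not differentiable at them.

Let $F$ be a closed convex set containing $\bar u$. We say that the *Łojasiewicz inequality holds on $F$* if there is $c>0$ such that, for every $u\in F$ near $\bar u$ with $\Phi(u)\neq0$, some $v\ne0$ satisfies
$$u+v\in F,\qquad \langle\Phi(u),\Phi'(u)v\rangle\le-c\|\Phi(u)\|^{3/2}\|v\|.\tag{4}$$
For $F=\mathbb R^p$, this means $\|\Phi'(u)^\top\Phi(u)\|\ge c\|\Phi(u)\|^{3/2}$. The following consequence is of a standard kind.

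**Lemma 2.1** *Let the Łojasiewicz inequality hold on $F$. Then there is $\lambda\in\,]0,1[$ such that, for all $u\in F$ near $\bar u$ with $\Phi(u)\neq0$, the solution $v$ of (2) with $P=F$ satisfies*
$$\|v\|^2\le\|\Phi(u)\|/\mu,\qquad \|\Phi(u+v)\|\le\lambda\|\Phi(u)\|.$$

*Proof* The first bound follows from $m_u(v)\le m_u(0)$. Set $h:=\|\Phi(u)\|^{1/2}$. Since $\mu\ge L$,
$$\|\Phi(u+v)\|\le\|\Phi(u)+\Phi'(u)v\|+\frac\mu2\|v\|^2\le\frac{h^4+m_u(v)}{2h^2}.$$
Fix a small $\tau>0$, and let $u'$ minimize $\|\Phi(\cdot)\|^{1/2}+(c/4)\|\cdot-u\|$ over the points of $F$ within distance $\tau h$ of $u$. By (4), away from its zeros $\|\Phi\|^{1/2}$ decreases at rate at least $c/2$ in some feasible direction. Hence $\Phi(u')=0$ or $\|u'-u\|=\tau h$. In both cases $\|\Phi(u')\|^{1/2}\le(1-c\tau/4)h$, so
$$m_u(v)\le m_u(u'-u)\le\Big[\big((1-c\tau/4)^2+L\tau^2/2\big)^2+\mu\tau^2\Big]h^4.$$
The bracket equals $1-c\tau+O(\tau^2)$, which is less than $1$ for small $\tau$. □

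Summing the steps shows that a sequence started near $\bar u$ stays near $\bar u$ and converges to a solution $b$, with
$$\|u^k-b\|^2=O(\|\Phi(u^k)\|),\qquad\|\Phi(u^k)\|=O(\lambda^k).\tag{5}$$

### 2.2 The Second-Order Assumptions

In this subsection $P=\mathbb R^p$. For $b\in S$, let $A:=\Phi'(b)$ and $V:=\ker A$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$. Define
$$Q(h):=\tfrac12\Pi\Phi''(b)[h,h]\quad(h\in V),\qquad N:=\{h\in V:Q'(h)=0\}.\tag{6}$$
We add the subscript $b$ when needed. The mapping $Q$ is invariant under translations by $N$, and $N=V$ exactly when $Q=0$.

On the unit sphere of $V$, the function $\varphi:=\|Q\|^2/2$ has the gradient
$$g(\theta)=Q'(\theta)^\top Q(\theta)-2\|Q(\theta)\|^2\theta.$$
A *stationary direction* at $b$ is a unit vector $\theta\in V$ with $g(\theta)=0$ **and** $Q(\theta)\ne0$. It lies in the range of $Q'(\theta)^\top$, and is therefore orthogonal to $\ker Q'(\theta)\supset N$. The Hessian of $\varphi$ on the sphere at such a point is
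$$W[\delta,\delta]=\|Q'(\theta)\delta\|^2+2\langle Q(\theta),Q(\delta)\rangle-2\|Q(\theta)\|^2\|\delta\|^2,\qquad\delta\in V\cap\theta^\perp.\tag{7}$$
We call $\theta$ *stable* if $W$ is positive definite. We call it *unstable* if $W[\delta,\delta]<0$ for some $\delta\in V\cap\theta^\perp\cap N^\perp$.

The subspace $N$ consists of eigenvectors of $W$ with a negative eigenvalue. Thus, at an unstable direction, $W$ has at least $\dim N+1$ negative eigenvalues.

We say that $\Phi$ is *2-regular* at $b$ if $Q'(\theta)$ maps $V$ onto $(\operatorname{im}A)^\perp$ whenever $\theta\neq0$ and $Q(\theta)=0$; see [16]. This is the classical notion. It differs from the condition in [1], which involves a single direction.

**Lemma 2.2**

(a) *If $\Phi$ is 2-regular at $\bar u$, then the Łojasiewicz inequality holds on $\mathbb R^p$, and $\Phi'$ is surjective at all other solutions near $\bar u$.*

(b) *If the Łojasiewicz inequality holds on $\mathbb R^p$, then a solution $b$ near $\bar u$ is critical if and only if $Q_b\ne0$.*

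*Proof* (a) If either claim fails, there are points $u^k\to\bar u$ with $e_k:=\|u^k-\bar u\|>0$, unit vectors $\ell^k\to\ell$, and numbers $\varepsilon_k\to0$ such that
$$\Phi(u^k)=\|\Phi(u^k)\|\ell^k,\qquad\|\Phi'(u^k)^\top\ell^k\|\le\varepsilon_k\|\Phi(u^k)\|^{1/2}.$$
Then $\Pi\ell=\ell$. Since $\Pi\Phi(u^k)=O(e_k^2)$, it follows that $\Phi(u^k)=O(e_k^2)$. Hence, along a subsequence, $(u^k-\bar u)/e_k\to\theta\in V$. For $h\in V$,
$$\langle\ell,Q'(\theta)h\rangle=\lim\,\langle\ell^k,\Phi'(u^k)h\rangle/e_k=0.$$
Also, $Q(\theta)=\lim\Pi\Phi(u^k)/e_k^2$ is a multiple of $\ell$. Taking $h=\theta$ gives $Q(\theta)=0$, which contradicts 2-regularity.

(b) If (3) holds at $b$ and $h\in V$, there are solutions $b+th+O(t^2)$ for small $t$. Expanding $\Pi\Phi$ at these points gives $Q(h)=0$.

Conversely, let $Q=0$. For small $h\in V$, the function $\|\Phi(b+h+a)\|^2$ has a unique small minimizer $a(h)\in V^\perp$, and $a(\cdot)$ is $C^1$ by the implicit function theorem. Set $\psi(h):=\|\Phi(b+h+a(h))\|^{1/2}$. Since $\Phi''(b)[h,h]\in\operatorname{im}A$, we have $\psi(h)=o(\|h\|)$. By the Łojasiewicz inequality, $\|\psi'\|\ge c/2$ wherever $\psi>0$.

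If $\psi(h^0)>0$, the maximum of $\psi(h)-(c/4)\|h-h^0\|$ over $\|h-h^0\|\le\|h^0\|$ is therefore attained on the boundary. At the maximizer, $\psi(h)\ge c\|h^0\|/4$ and $\|h\|\le2\|h^0\|$, which is impossible for small $h^0$. So $\psi$ vanishes near $0$. Then (3) follows from $\|a-a(h)\|=O(\|\Phi(b+h+a)\|)$. □

The next two criteria do not depend on the scaling of the equations or the variables. The first is the index condition known from second-order open mapping theorems [16, 17].

**Lemma 2.3** *Every stationary direction at $b$ is unstable if either of the following conditions holds.*

(a) *For each nonzero $\ell\in(\operatorname{im}A)^\perp$, the quadratic form $\langle\ell,Q(\cdot)\rangle$ has at least $r:=m-\operatorname{rank}A$ negative eigenvalues.*

(b) *Every element of $V$ is a sum of two zeros of $Q$.*

*Proof* Let $\theta$ be a stationary direction.

(a) Put $\ell:=Q(\theta)$, and let $H$ be the symmetric operator of the form $\langle\ell,Q(\cdot)\rangle$. Then $H\theta=\|\ell\|^2\theta$ and $N\subset\ker H$. So the span $E$ of the eigenvectors with negative eigenvalues is orthogonal to $\theta$ and $N$. For $\delta\in E$, we have $\langle\ell,Q'(\theta)\delta\rangle=2\langle H\theta,\delta\rangle=0$. Hence $Q'(\theta)$ maps $E$ into a space of dimension $r-1$ and annihilates some nonzero $\delta\in E$. By (7), $W[\delta,\delta]<0$.

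(b) Write $\theta=h^1+h^2$ with $Q(h^1)=Q(h^2)=0$. After projection we may assume $h^1,h^2\in N^\perp$. For $\delta:=h^1-h^2$, we get $Q'(\theta)\delta=0$ and $Q(\delta)=-Q(\theta)$. Thus $\delta\perp\theta$, and again $W[\delta,\delta]<0$. □

## 3 Attraction to and Escape from Critical Solutions

Except in Theorem 3.1, this section deals with $P=\mathbb R^p$. Let $v=v(u)$ be the unconstrained step, and let $T(u):=u+v(u)$. With $J:=\Phi'(u)$, $\sigma:=\mu\|\Phi(u)\|$ and $\rho:=\Phi(u)+Jv$, the step satisfies
$$J^\top\rho+\sigma v=0.\tag{8}$$
Fix $b\in S$ and write $e:=\|u-b\|$. Since $A$ is injective on $V^\perp$,
$$\|\pi_{V^\perp}(u-b)\|=O(\|\Phi(u)\|+e^2).\tag{9}$$

**Lemma 3.1** *Fix $c_1,c_2>0$. As $u\to b$ with $\|\Phi(u)\|\ge c_1e^2>0$,*
$$v=O(e),\qquad\Phi(T(u))=O(e^2),\qquad\pi_Vv=O(e^3/\|\Phi(u)\|).\tag{10}$$
*If moreover $\|\Phi(u)\|\ge c_2e$, then $T'(u)=\pi_V+O(e)$.*

*Proof* We have $\sigma=O(e)$ and
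$$m_u(v)\le m_u(b-u)\le L^2e^4/4+\sigma e^2=O(\sigma e^2).$$
Hence $v=O(e)$ and $\rho=O(e^{3/2})$. As $J=A+O(e)$, equation (8) gives $A^\top\rho=O(e^2)$. Also $\Pi\rho=\Pi\Phi(u)+\Pi(J-A)v=O(e^2)$. So $\rho=O(e^2)$, which yields the second estimate. The third follows from $\pi_Vv=-\pi_V(J-A)^\top\rho/\sigma$.

Now let $\|\Phi(u)\|\ge c_2e$, and set $X:=(J^\top J+\sigma I)^{-1}$. Differentiating (8) gives
$$T'(u)h=\sigma Xh-X(\Phi''(u)[h])^\top\rho-XJ^\top\big(\Phi''(u)[h,v]-(\sigma'(u)h)\rho/\sigma\big).$$
Of the eigenvalues of $J^\top J$, $\dim V$ are $O(e^2)$, with spectral projector $\pi_V+O(e)$. The others are bounded away from zero. Since $\sigma$ is of exact order $e$, we obtain
$$\sigma X=\pi_V+O(e),\qquad X=O(1/e),\qquad XJ^\top=O(1).$$
Together with $\rho=O(e^2)$ and $\sigma'(u)=O(1)$, this proves the last claim. □

We next introduce coordinates in which $T$ becomes differentiable at the singularity. Whenever $\pi_V(u-b)\neq0$, write
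$$u=b+t\theta+t^2w,\qquad t>0,\quad\theta\in V,\quad\|\theta\|=1,\quad w\in V^\perp.\tag{11}$$
Then $\Phi(u)=t^2R$ and $J=A+tB$, where, with $h:=\theta+tw$,
$$R:=Aw+\int_0^1(1-s)\Phi''(b+sth)[h,h]\,ds,\qquad B:=\int_0^1\Phi''(b+sth)[h]\,ds.$$
These are $C^1$ functions of $(t,\theta,w)$, also for $t\le0$. For $v=t\zeta+t^2\eta$ with $\zeta\in V$ and $\eta\in V^\perp$,
$$t^{-4}m_u(v)=\|R+A\eta+B\zeta+tB\eta\|^2+\mu\|R\|\big(\|\zeta\|^2+t^2\|\eta\|^2\big).\tag{12}$$
If $R\ne0$, the right-hand side is strongly convex in $(\zeta,\eta)$ even at $t=0$. Its minimizer is therefore a $C^1$ function near the set $\{t=0,\ R\neq0\}$. In these coordinates, $T$ becomes
$$\mathcal T(t,\theta,w):=\left(t\|\theta+\zeta\|,\ \frac{\theta+\zeta}{\|\theta+\zeta\|},\ \frac{w+\eta}{\|\theta+\zeta\|^2}\right).\tag{13}$$

On $\{t=0\}$ it is convenient to replace $w$ by $y:=Aw+Q_1(\theta)\in\operatorname{im}A$, where $Q_1(h):=\frac12(I-\Pi)\Phi''(b)[h,h]$. There $R=Q(\theta)+y$, and we put
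$$q:=\|Q(\theta)\|,\qquad\hat\sigma:=\mu(q^2+\|y\|^2)^{1/2}.$$
Let $D$ be the operator of the form $\|Q'(\theta)\cdot\|^2$ on $V\cap\theta^\perp$. The next lemma is the key observation: on $\{t=0\}$, the directions perform a descent method for $\varphi$.

**Lemma 3.2** *At $t=0$ and $R\ne0$, we have $\|\zeta\|<1/2$, so $\mathcal T$ is $C^1$ near these points. The image $(0,\theta^+,y^+)$ satisfies*
$$\theta^+=\frac{\theta+d}{\|\theta+d\|},\qquad d=-\beta(D+\hat\sigma I)^{-1}g(\theta),\qquad\varphi(\theta^+)\le\varphi(\theta)-\frac{\hat\sigma}4\|d\|^2,\tag{14}$$
*where $\beta\in\,]0,1]$ depends smoothly on $(\theta,y)$. If $g(\theta)=0$, then*
$$\|\theta+\zeta\|=1-\frac{2q^2}{4q^2+\hat\sigma},\qquad y^+=Y(y):=\left(\frac{2q^2}{2q^2+\hat\sigma}\right)^2Q_1(\theta).\tag{15}$$
*For a stationary direction $\theta$, the mapping $Y$ is a contraction on $\operatorname{im}A$.*

*Proof* At $t=0$, minimizing (12) over $\eta$ removes the component of the residual in $\operatorname{im}A$. Substitution into (13) gives $y^+=Q_1(\zeta)/\|\theta+\zeta\|^2$. The vector $\zeta$ minimizes $\|Q(\theta)+Q'(\theta)\zeta\|^2+\hat\sigma\|\zeta\|^2$. Omitting the argument $\theta$ and using $Q'\theta=2Q$, we get
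$$\zeta=-\tfrac12(Q'^\top Q'+\hat\sigma I)^{-1}Q'^\top Q'\theta.$$
Hence $\|\zeta\|<1/2$ and $\alpha:=1+\langle\theta,\zeta\rangle\in\,]1/2,1]$.

Write $\theta+\zeta=\alpha(\theta+d)$ with $d\perp\theta$, and put $\beta:=2-1/\alpha$. The function minimized by $\zeta$ equals
$$\alpha^2\big(\|\beta Q+Q'd\|^2+\hat\sigma\|d\|^2\big)+\hat\sigma(1-\alpha)^2.$$
Minimizing over $d$ gives the formula for $d$ in (14).

If $q=0$, then $d=0$. Otherwise, $\beta\le1$ gives $\langle g,d\rangle\le-\|Q'd\|^2-\hat\sigma\|d\|^2$, and so $\|Q+Q'd\|^2\le q^2-2\hat\sigma\|d\|^2$. Since $\|\theta+d\|\ge1$ and $\hat\sigma\ge Lq$,
$$\|Q(\theta^+)\|\le\|Q+Q'd\|+\frac L2\|d\|^2\le q-\frac{\hat\sigma}{2q}\|d\|^2.$$
This implies the inequality in (14).

If $g(\theta)=0$, then $Q'^\top Q'\theta=4q^2\theta$. Thus $\zeta=-2q^2\theta/(4q^2+\hat\sigma)$, and (15) follows. For $q>0$, the Lipschitz constant of $Y$ is at most
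$$\frac{4L\mu q^4}{(2q^2+\mu q)^3}=\frac{4L\mu q}{(2q+\mu)^3}\le\frac{L}{2\mu}\le\frac12.\qquad\square$$

Each stationary direction $\theta$ thus determines exactly one fixed point $(0,\theta,w)$ of $\mathcal T$. In the variables $(t,\theta,y)$, the derivative at this point is block triangular, because $t^+=0$ when $t=0$, and $\theta^+=\theta$ for all $y$ when also $g(\theta)=0$. Its diagonal blocks are
$$\|\theta+\zeta\|\in\,]1/2,1[,\qquad I-\beta(D+\hat\sigma I)^{-1}W,\qquad Y'(y).\tag{16}$$

As in [1], let $K_{\varepsilon,\delta}(\bar u,\theta)$ be the set of $u$ with $0<\|u-\bar u\|\le\varepsilon$ and $\big\|(u-\bar u)/\|u-\bar u\|-\theta\big\|\le\delta$. By [1, Lemma 3.1], it is contained in $P$ for small $\varepsilon,\delta$ if $\theta$ is interior to the cone of feasible directions of $P$ at $\bar u$.

**Theorem 3.1** *Let $\bar\theta$ be a stable stationary direction at $\bar u$ that is interior to the cone of feasible directions of $P$. Then, for every $\mu\ge L$, there exist $\varepsilon,\delta>0$ such that, from any $u^0\in K_{\varepsilon,\delta}(\bar u,\bar\theta)$, the method (2) converges to $\bar u$. Moreover, $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|$ tends to a limit in $]1/2,1[$.*

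*Proof* Take $b=\bar u$. By (7), $0\prec W\prec D+\hat\sigma I$. All eigenvalues in (16) therefore have modulus less than $1$, and the fixed point is asymptotically stable.

Since $Y$ is a contraction, the fixed point attracts every point $(0,\bar\theta,w)$. By compactness, for each $C$ it attracts all $(t,\theta,w)$ with $\|w\|\le C$ and with $t$ and $\|\theta-\bar\theta\|$ small enough. Along these orbits $t$ stays small, $\theta$ stays near $\bar\theta$, and $w$ stays bounded. The corresponding iterates are then feasible, so the constraint in (2) has no effect.

It remains to reach this region. For small $\varepsilon,\delta$, points $u^0\in K_{\varepsilon,\delta}(\bar u,\bar\theta)$ satisfy $\|\Pi\Phi(u^0)\|\ge\|Q(\bar\theta)\|e^2/2$, so Lemma 3.1 applies. Let $\Gamma$ be large.

If $\|\Phi(u^0)\|\ge\Gamma e^2$, then (9) and (10) show that $T(u^0)$ has coordinates
$$t=e\,(1+O(\delta+1/\Gamma)),\qquad\theta=\bar\theta+O(\delta+1/\Gamma),\qquad\|w\|\le C,$$
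with $C$ independent of $\Gamma$. Fix $\Gamma$ so that these points are attracted for small $\varepsilon,\delta$.

If $\|\Phi(u^0)\|<\Gamma e^2$, then (9) bounds the $w$-coordinate of $u^0$ itself, and it suffices to reduce $\varepsilon$ and $\delta$. The limiting ratio is the first entry of (16). □

For the converse, we first classify the convergent sequences.

**Lemma 3.3** *Let an infinite LM sequence converge to $b\in S$ and satisfy (5). Put $e_k:=\|u^k-b\|$. Then the sequence is of one of two types:*

- fast: *$e_k=O(\|\Phi(u^k)\|)$ and $e_{k+1}=O(e_k^2)$;*
- slow: *its coordinates (11) converge to the fixed point of $\mathcal T$ determined by a stationary direction at $b$.*

*Proof* By (5), Lemma 3.1 applies along the sequence. By (9), there is $c_2>0$ such that $\|\Phi(u)\|<c_2e$ implies $t\ge0.9e$ for $u$ near $b$. If $\|\Phi(u^k)\|\ge c_2e_k$ for all large $k$, then (10) shows that the sequence is fast.

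Otherwise, take a large $k$ with $\|\Phi(u^k)\|<c_2e_k$, and let $\Gamma$ be a large fixed constant. If $\|\Phi(u^k)\|\ge\Gamma e_k^2$, then $\|\pi_Vv^k\|\le0.4e_k$ by (10). If not, then $w_k$ is bounded by (9) and $\|R\|$ is bounded away from zero by (5), so Lemma 3.2 and compactness give $t_{k+1}\ge0.4t_k$. In both cases $e_{k+1}\ge e_k/3$. By (10),
$$\|\Phi(u^{k+1})\|\le Ce_{k+1}^2<c_2e_{k+1},$$
with $C$ independent of $k$. By induction, this holds for all later indices. So the points $(t_k,\theta_k,w_k)$ approach a compact subset of $\{t=0,\ R\ne0\}$.

From (14) we now obtain, for some $c_3>0$,
$$\varphi(\theta_{k+1})\le\varphi(\theta_k)-c_3\|g(\theta_k)\|^2+O(t_k),\qquad\|\theta_{k+1}-\theta_k\|=O(\|g(\theta_k)\|+t_k).$$
Here $t_k=O(\lambda^{k/2})$. Put $s_k:=s_0\lambda^{k/4}$ and $x_k:=(\theta_k,s_k)$, and consider the polynomial
$$f(\theta,s):=\varphi(\theta)(3-2\|\theta\|^2)+s^2$$
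on $V\times\mathbb R$. Its gradient for $\|\theta\|=1$ is $(g(\theta),2s)$. If $s_0$ is large, there are $c_4,c_5>0$ such that, for all large $k$,
$$f(x_k)-f(x_{k+1})\ge c_4\big(\|g(\theta_k)\|^2+s_k^2\big)\ge c_5\|f'(x_k)\|\,\|x_{k+1}-x_k\|.$$
By [18, Theorem 3.2], a bounded sequence converges if a real analytic function decreases strictly along it, by at least a constant times $\|f'(x_k)\|\,\|x_{k+1}-x_k\|$. Thus $\theta_k\to\bar\theta$, and the first inequality gives $g(\bar\theta)=0$.

Consequently $y_{k+1}=Y(y_k)+o(1)$, with $Y$ taken at $\bar\theta$. If $Q(\bar\theta)=0$, then $Y=0$ and $R\to0$, a contradiction. Hence $\bar\theta$ is a stationary direction, and $y_k$ converges to the fixed point of the contraction $Y$. □

There may be uncountably many critical solutions, so a null set for each of them would not suffice. We therefore treat the limit as a parameter and count dimensions.

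**Lemma 3.4**

(a) *For each $\bar b\in S$, the solutions $b$ near $\bar b$ with $\operatorname{rank}\Phi'(b)=\operatorname{rank}\Phi'(\bar b)$ lie in a $C^1$ manifold $\Sigma$ whose tangent space at $\bar b$ is $N_{\bar b}$.*

(b) *There is a null set $Z\subset\mathbb R^p$ that contains an iterate of every slow sequence whose limiting direction is unstable.*

*Proof* (a) Let $A,V,\Pi,N$ refer to $\bar b$. The spectral subspace of $\Phi'(b)^\top\Phi'(b)$ for its $\dim V$ smallest eigenvalues is a $C^2$ function of $b$ near $\bar b$. Choose orthogonal matrices $U(b)$, of class $C^2$ and with $U(\bar b)=I$, that map $V$ onto this subspace. The solutions in question satisfy
$$(I-\Pi)\Phi(b)=0,\qquad\Pi\Phi'(b)U(b)|_V=0.$$
The derivative of this system at $\bar b$ is $h\mapsto(Ah,\ \Pi\Phi''(\bar b)[h]|_V)$, and its null space is $N$. Selecting $p-\dim N$ scalar equations with independent gradients defines $\Sigma$.

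(b) Let $(0,\bar\theta,\bar w)$ be the fixed point of an unstable direction at $\bar b$. For $b\in\Sigma$, define $\mathcal T_b$ by applying the formulas for $R$ and $B$, and (12), (13), to the mapping $h\mapsto\Phi(b+U(b)h)$ at $h=0$. Here we keep the subspace $V$ fixed and take $A=\Phi'(b)U(b)$. If $b$ is a solution of the same rank as $\bar b$, then $\mathcal T_b$ is the LM iteration in the coordinates
$$u=b+U(b)(t\theta+t^2w).\tag{17}$$

The mapping $(b,t,\theta,w)\mapsto(b,\mathcal T_b(t,\theta,w))$ is $C^1$ on a manifold of dimension $\dim N+p$. By (16) and Sylvester's law of inertia, its derivative at $(\bar b,0,\bar\theta,\bar w)$ has at least $\dim N+1$ eigenvalues greater than $1$.

In a chart, split the space into the spectral subspace for the eigenvalues of modulus greater than $1$ and the complementary spectral subspace. For suitable norms and some $\epsilon>0$, the derivative expands the first by at least $1+3\epsilon$ and has norm at most $1+\epsilon$ on the second. Use the maximum of the two norms, and take a small neighborhood on which the nonlinear part is $\epsilon$-Lipschitz.

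Suppose the difference of two orbits in this neighborhood has a larger first component than second component. This property persists, and the first component grows by a factor of at least $1+2\epsilon$ per step. So the two orbits cannot both stay in the neighborhood. The points whose orbits do stay therefore lie in a Lipschitz graph of dimension at most
$$(\dim N+p)-(\dim N+1)=p-1.$$
The image of this graph under (17) is a null set.

This null set contains a tail of every slow sequence whose limiting triple $(b,\theta,w)$ is close to $(\bar b,\bar\theta,\bar w)$ and has the same rank. For each rank, the triples with unstable $\theta$ form a subset of $\mathbb R^{3p}$, so countably many such neighborhoods cover them. Let $Z$ be the union of the corresponding null sets. □

The last lemma is stated in the generality needed in Sect. 4.

**Lemma 3.5** *Let $E'\subset E$ be affine subspaces. For $u\in E$ with $\Phi(u)\ne0$, let $T_{E'}(u)$ minimize $m_u(u'-u)$ over $u'\in E'$. Then, for all but countably many $\mu$, preimages under $T_{E'}$ of null sets of $E'$ are null sets of $E$.*

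*Proof* For fixed $u$, the derivative of $T_{E'}$ is a rational function of $1/\mu$. It is regular at $1/\mu=0$, where $T_{E'}$ is the orthogonal projection onto $E'$. Hence it fails to be surjective for only finitely many $\mu$.

Let $C_\mu$ be the set of points where surjectivity fails. Suppose that $C_\mu$ has positive measure for uncountably many $\mu$. Then infinitely many of these subsets of a bounded set have measure above a common positive bound. Some point lies in infinitely many of them, a contradiction. For the remaining $\mu$, the mapping $T_{E'}$ is a submersion outside a null set, which gives the claim. □

**Theorem 3.2** *Let $P=\mathbb R^p$, and let $\|\Phi'(u)^\top\Phi(u)\|\ge c\|\Phi(u)\|^{3/2}$ near $\bar u$ for some $c>0$. Then, for every $\mu\ge L$ outside a countable set, there is a neighborhood of $\bar u$ in which almost every starting point gives one of the following outcomes:*

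(i) *the LM method converges quadratically to a noncritical solution;*

(ii) *it converges linearly to a critical solution $b$, and $(u^k-b)/\|u^k-b\|$ tends to a stationary direction at $b$ that is not unstable.*

*In particular, if all stationary directions at all solutions near $\bar u$ are unstable, then* (i) *holds for almost every starting point near $\bar u$.*

*Proof* Take $\mu$ outside the exceptional set of Lemma 3.5 for $E=E'=\mathbb R^p$. Then the starting points whose sequences meet a given null set form a null set. By Lemma 2.1, all sequences started near $\bar u$ converge and satisfy (5). By Lemmas 3.3 and 3.4(b), it remains to exclude finite termination at a critical solution and fast convergence to one.

At a critical solution $N\neq V$, by Lemma 2.2(b). Lemma 3.4(a) and a countable covering show that the critical solutions near $\bar u$ form a null set. This settles finite termination.

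For integers $j$ and $\varrho$, let $\mathcal E$ be the set of points whose sequences are infinite, converge to a critical solution of rank $\varrho$ near $\bar u$, and satisfy
$$e_k\le j\|\Phi(u^k)\|,\qquad e_{k+1}\le je_k^2\qquad\text{for all }k.$$
These countably many sets contain all the remaining starting points, and $T(\mathcal E)\subset\mathcal E$. By the Lebesgue density theorem for outer measure, almost all points of $\mathcal E$ are density points. So it suffices to show that every sequence in $\mathcal E$ has an iterate that is not a density point.

Let $\{u^k\}\subset\mathcal E$ have the limit $b$, and choose a unit vector $\nu\in V_b\cap N_b^\perp$. Fix a large $l$. For $k\ge l$, put $\varepsilon:=e_k^{3/2}$. Consider any $\tilde u^l\in\mathcal E$ with $\|\tilde u^l-u^l\|\le\varepsilon$. Denote its iterates by $\tilde u^i$ for $i\ge l$, and their limit by $\tilde b$. Set $\Delta_i:=\tilde u^i-u^i$.

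Suppose $l\le i\le k$ and $\|\Delta_i\|\le2\varepsilon$. Since $\varepsilon\le e_i^{3/2}$, we have $\|\Phi(u)\|\ge\|u-b\|/(2j)$ on the segment from $u^i$ to $\tilde u^i$. Lemma 3.1 then gives
$$\Delta_{i+1}=(\pi_V+O(e_i))\Delta_i.$$
As $\sum_{i\ge l}e_i$ is small, induction yields
$$\|\Delta_{k+1}\|\le2\varepsilon,\qquad|\langle\nu,\Delta_{k+1}-\Delta_l\rangle|\le\varepsilon/4.$$

Next, $\|\tilde u^k-\tilde b\|\le j\|\Phi(\tilde u^k)\|=O(e_k)$. Hence $u^{k+1}$ and $\tilde u^{k+1}$ are within $O(e_k^2)=o(\varepsilon)$ of their limits, and $\tilde b-b=\Delta_{k+1}+o(\varepsilon)$. By Lemma 3.4(a), $\langle\nu,\tilde b-b\rangle=o(\varepsilon)$. All these estimates are uniform in $\tilde u^l$.

Therefore $|\langle\nu,\Delta_l\rangle|\le\varepsilon/2$ for large $k$. Along a sequence of radii tending to zero, $\mathcal E$ thus misses a fixed fraction of the ball around $u^l$. So $u^l$ is not a density point. □

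For generic second derivatives, no gap remains between the two theorems.

**Corollary 3.1** *Let $P=\mathbb R^p$ and $\operatorname{rank}\Phi'(\bar u)<m<p$. Assume that $\Phi$ is 2-regular at $\bar u$ and that $W$ is nonsingular at every stationary direction at $\bar u$. These two assumptions hold for almost every quadratic mapping $Q:V\to(\operatorname{im}A)^\perp$. Then, for every $\mu\ge L$ outside a countable set:*

(a) *if $\|Q\|$ has a local minimizer with positive value on the unit sphere of $V$, then $\bar u$ attracts a set $K_{\varepsilon,\delta}(\bar u,\theta)$, at a linear rate;*

(b) *otherwise, from almost every starting point near $\bar u$, the method converges quadratically to a solution with surjective Jacobian.*

*Proof* In case (a) the minimizer is stable, and Theorem 3.1 applies. In case (b), 2-regularity forces $N=\{0\}$, so all stationary directions at $\bar u$ are unstable. By Lemma 2.2, $\bar u$ is critical, and all other nearby solutions have surjective Jacobian and hence no stationary directions. Now apply Theorem 3.2.

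For genericity, note that $Q\mapsto Q(\theta)$ is surjective for each unit $\theta$. If $Q(\theta)\ne0$ and $\delta\perp\theta$, adding $\langle\theta,\cdot\rangle\langle\delta,\cdot\rangle Q(\theta)$ to $Q$ changes $g(\theta)$ by $\|Q(\theta)\|^2\delta$. By the parametric transversality theorem, for almost every $Q$ the zeros of $Q$ on the sphere are regular, and so are the zeros of $g$ on $\{Q\neq0\}$. □

*Example 3.1* Let $\Phi(u):=(\kappa u_1u_2,\ u_1^2)$ with $\kappa>0$. The solution set is the line $u_1=0$, and $Q_b\ne0$ only for $b=0$. The first component of $\Phi'(u)^\top\Phi(u)$ is $u_1(\kappa^2u_2^2+2u_1^2)$, so the Łojasiewicz inequality holds with $c=1$.

At $\theta=(\pm1,0)$ we have $W=\kappa^2-2$. On the unit circle, $2\varphi=\kappa^2u_1^2+(1-\kappa^2)u_1^4$, so there are no other stationary directions when $\kappa^2<2$. Thus the origin attracts a cone if $\kappa>\sqrt2$, and is almost surely avoided, in the sense of Theorem 3.2, if $\kappa<\sqrt2$.

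The case $\kappa=2$ is the Lagrange system for minimizing $u_1^2$ subject to $u_1^2=0$, with multiplier $u_2-1$. The case $\kappa=1$ is [1, Example 3.1] after a shift. In that case,
$$T(u)_2=\frac{u_2}2\left(1+\frac{\sigma(3u_1^2+u_2^2+\sigma)}{\det(J^\top J+\sigma I)}\right),$$
so the constraint $u_2\ge0$ imposed in [1] never affects the step. The attraction proved there for the parameter $\|\Phi\|^\tau$, $\tau\ge2$, therefore disappears for the parameter $\mu\|\Phi\|$.

*Example 3.2* Let $\Phi(u):=(u_1^2-u_2^2+2u_3^2,\ \kappa u_1u_2)$ with $\kappa>0$. The solution set consists of two lines, and $\Phi$ is 2-regular at the origin. At $\theta=(1,0,0)$,
$$W[\delta,\delta]=(\kappa^2-4)\delta_2^2+2\delta_3^2,$$
so the origin attracts a cone if $\kappa>2$.

Now let $\kappa<2$. With $a_i:=u_i^2$, the function $2\varphi$ on the sphere becomes $(2-a_1-3a_2)^2+\kappa^2a_1a_2$ on the triangle $a_1,a_2\ge0$, $a_1+a_2\le1$. Its Hessian is indefinite. On the boundary, the stationary directions correspond to the three vertices and to $(1/2,1/2)$, and each of these points has a feasible direction of first-order descent. Hence all stationary directions are unstable, and outcome (i) of Theorem 3.2 holds almost everywhere.

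Rescaling one equation thus changes the outcome, although it affects neither 2-regularity nor the failure of (3).

*Example 3.3* Let $\Phi(X,Y):=XY^\top-M$, where $M$ and the number of columns of $X$ and $Y$ are arbitrary. At a solution, let $\Pi_X$ and $\Pi_Y$ project onto the orthogonal complements of the ranges of $X$ and $Y$. Then
$$Q(\Delta X,\Delta Y)=\Pi_X\Delta X\,\Delta Y^\top\Pi_Y.$$
If $(\Delta X,\Delta Y)\in V$, then $(\Pi_X\Delta X,0)\in V$. Both this vector and the remainder are zeros of $Q$, so Lemma 2.3(b) applies.

To check the Łojasiewicz inequality, let $s$ be the largest singular value of $\Phi$, with left and right singular vectors $a$ and $a'$. Put $\xi:=\max\{\|X^\top a\|,\|Y^\top a'\|\}$. Then $\|\Phi'^\top\Phi\|\ge s\xi$, while $M^\top a$ and $Ma'$ are $O(\xi+s)$. With the pseudoinverse $M^\dagger$,
$$s=a^\top XY^\top a'-a^\top MM^\dagger Ma'=O((\xi+s)^2).$$
For small $s$ this gives $\sqrt s=O(\xi)$, as required.

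Hence, for all but countably many $\mu\ge L$, the method converges quadratically from almost every point near any factorization of $M$, even with overestimated rank. For gradient descent, a related benefit of unbalanced factors was found in [19].

## 4 Applications to Complementarity Problems

### 4.1 Polyhedral Constraints

Let $P$ be a polyhedron with nonempty interior. We consider the *face-preserving* LM method, in which $P$ in (2) is replaced by the smallest face of $P$ containing $u^k$. At interior points this is the usual constrained step, but a constraint that has become active is kept active. Locally this never removes $\bar u$, because every face that comes close enough to $\bar u$ contains it.

**Proposition 4.1** *Assume that, for every face $F$ of $P$ containing $\bar u$, including $F=P$:*

- *the Łojasiewicz inequality holds on $F$;*
- *at every solution in $F$ near $\bar u$, all stationary directions of the restriction of $\Phi$ to the affine hull of $F$ are unstable.*

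*Then, for every $\mu\ge L$ outside a countable set, the face-preserving method converges to a solution from every $u^0\in P$ near $\bar u$. For almost every such $u^0$, the convergence is quadratic.*

*Proof* Lemma 2.1, applied to the finitely many faces, gives convergence and (5). The smallest faces $F_k$ containing $u^k$ decrease, so they eventually equal some face $F$. Since $u^{k+1}$ is relatively interior to $F_{k+1}$, convexity gives
$$u^{k+1}=T_{\operatorname{aff}F_{k+1}}(u^k).$$
In particular, a tail of the sequence is an unconstrained LM sequence on $\operatorname{aff}F$.

If convergence is not quadratic, Lemmas 3.3 and 3.4(b) place an iterate of this tail in a fixed null subset of $\operatorname{aff}F$. Exclude the exceptional values of $\mu$ in Lemma 3.5 for all nested pairs of faces. Pulling the null set back along each of the countably many finite sequences of faces gives a null set of starting points. □

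### 4.2 Smooth Reformulation

Let $u=(z,x,y)$, where $z$ and $x$ may have different dimensions, and let $\mathcal I$ be any set of index pairs $(i,j)$. For a $C^3$ mapping $G$, consider
$$G(u)=0,\qquad z_ix_j=0\quad((i,j)\in\mathcal I),\qquad z\ge0,\quad x\ge0.\tag{18}$$
This is problem (1) with $\Phi(u):=(G(u),(z_ix_j)_{(i,j)\in\mathcal I})$ and $P:=\{u:z\ge0,\ x\ge0\}$.

Call a component of $z$ or $x$ *active* at a point if it vanishes there. The *linear independence condition* holds at $\bar u$ if the gradients of the components of $G$ and of the active variables are linearly independent at $\bar u$.

This condition allows both variables of a pair to be active, and then (3) fails. Indeed, there is a curve on which $G=0$, these two variables equal $t>0$, and the other active variables vanish. Along it the distance to $S$ is at least $t$. If neither variable is also paired with an inactive one, the residual is $t^2$. In the presence of such additional pairings, (3) may hold instead, and the proposition below covers both situations.

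**Proposition 4.2** *Let the linear independence condition hold at a solution $\bar u$ of (18). Then, for every $\mu\ge L$ outside a countable set, the face-preserving LM method converges to a solution from every $u^0\in P$ near $\bar u$. For almost every such $u^0$, the convergence is quadratic.*

*Proof* We verify the assumptions of Proposition 4.1. A face $F$ containing $\bar u$ is obtained by fixing at zero some variables active at $\bar u$.

Let $u\in F$ be near $\bar u$, with $\Phi(u)\neq0$. In each pair, select a smallest variable. It is active at $\bar u$ and does not exceed $\|\Phi(u)\|^{1/2}$. By linear independence, there is a step $v=O(\|\Phi(u)\|^{1/2})$ with $G'(u)v=-G(u)$ that moves the selected variables to zero and leaves the other variables active at $\bar u$ unchanged. Then $u+v\in F$.

The derivative of $z_ix_j$ along $v$ is $-z_ix_j$ or $-2z_ix_j$ if both variables are active at $\bar u$. Otherwise it is $-z_ix_j(1+O(\|v\|))$. Hence
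$$\langle\Phi(u),\Phi'(u)v\rangle\le-\|\Phi(u)\|^2/2,$$
which proves (4).

Now let $b\in F$ be a solution near $\bar u$, and form $A$, $V$ and $Q$ for the restriction of $\Phi$ to $\operatorname{aff}F$. Linear independence also holds at $b$. The space $V$ consists of those $h$ with $G'(b)h=0$ that vanish on the fixed variables and on the variables paired with one that is positive at $b$.

By linear independence, $\operatorname{im}A$ contains all vectors supported on the $G$-block. The rows of $A$ for pairs with both variables active at $b$ are zero. Therefore the only possibly nonzero components of $Q(h)$ are the products $h_{z_i}h_{x_j}$ for these pairs.

Given $h\in V$, choose $h^1$ with $G'(b)h^1=0$ that agrees with $h$ on the active $z$-variables and vanishes on the active $x$-variables. Then $h^1\in V$ and $Q(h^1)=Q(h-h^1)=0$. Lemma 2.3(b) completes the proof. □

*Remark 4.1* If $G$ is $C^\infty$, then for almost every constant shift of $G$ the linear independence condition holds at all solutions of (18). This follows from Sard's theorem, applied on each coordinate subspace; compare [20, 21].

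Consider a generalized Nash equilibrium problem in which player $\nu$ minimizes $f_\nu(y)$ over the block $y^\nu$, subject to constraints that may be shared with other players. Introduce one slack variable $x_j$ for each constraint, and pair it with the multiplier of every player who is subject to that constraint. The joint optimality system then has the form (18). Constant shifts of $G$ amount to linear perturbations of the objectives and constant perturbations of the constraints. For $C^\infty$ data and almost all such perturbations, Proposition 4.2 applies at every solution.

*Example 4.1* Let $G(z,x,y):=y-z-2x$ with scalar $z,x,y$, and impose $zx=0$. The solution set consists of two rays meeting at the origin. The linear independence condition holds there, and the points $(t,t,3t)$ show that (3) fails. This critical solution persists under all small $C^1$ perturbations of $G$. By Proposition 4.2, it slows the method down only on a null set of starting points.

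For the standard nonlinear complementarity problem, a count of dimensions shows that the linear independence condition forces strict complementarity. Proposition 4.2 is therefore complementary to the attraction results of [1, Sect. 4.2]. It concerns systems whose degenerate solutions persist under perturbations.

## 5 Conclusions

For the LM method with parameter $\mu\|\Phi\|$ and $\mu\ge L$, we have given a sufficient second-order condition for attraction to a critical solution. Under a Łojasiewicz inequality, and for all but countably many $\mu$, we have also given a necessary one. When the necessary condition fails at all nearby solutions, convergence is quadratic from almost every nearby starting point, although the error bound is violated.

Some questions remain open. We do not know whether exceptional values of $\mu$ actually occur. Stationary directions that are neither stable nor unstable are not decided by our test. The escape results do not cover the parameters $\|\Phi\|^\tau$ with $\tau>1$ or the LP-Newton method, for which the proof of the descent property (14) does not apply. Finally, Sect. 4 does not cover the constrained method that may release active constraints. Its iterates may change faces infinitely often, and a step to a larger face need not pull null sets back to null sets.
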